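Claude

*Autonomous unpublished manuscript*

*Article*

# Spaced Intake, Focusing and Freezing in a One-Way Store

**Abstract:** When shoppers slow each other down, a minimum interval between entries protects a one-room store up to its full equilibrium capacity. We ask what it guarantees in a one-way sequence of rooms. Shoppers are identical and change rooms without waiting. Their slowdown is nondecreasing in the occupancy of the room, and is a factor strictly between 1 and 2 when two are present. For identical rooms, take any minimum interval shorter than a lone shopper's time in one room. We prove that some finite, unevenly spaced schedule respecting it gathers any prescribed crowd in one room, or freezes a room, provided the store is long enough. Thus the only intervals that are safe for all lengths are those under which no two shoppers ever meet. The proof constructs a nonnegative focusing wave for the leapfrog difference scheme, and uses a very large number of rooms. For short stores we solve a continuous model with linear slowdown. With $K$ rooms of equal capacity and arbitrary sizes, the fraction of capacity that is always safe is exactly $1, 3/4, 39/64,\dots$, asymptotically $4/K$.

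## 1. Introduction

A store can limit crowding without counting the people inside, by enforcing a minimum interval between entries. Zhong and Sankoff [12] model this practice when social distancing makes each shopper slow down the others. They find a critical intake rate beyond which there is no Little's law equilibrium, and conclude that equilibrium spending is greatest at that rate. Their analysis treats the store as a single space. They remark that their simulations could accommodate one-way aisles or several floors, with entry timing still the only control.

In such a layout, however, only the first room receives the manager's schedule. Every other room receives whatever the previous one releases. A steady flow passes through unchanged, so the equilibrium calculation gives a sequence of identical rooms the same capacity as one. But a doorkeeper enforces only a minimum interval. Customers may come late, and the door eventually closes. We study how large the interval must be to prevent freezing whatever the customers' arrival times.

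We first treat a continuous model whose rooms may differ in size. Here the safe rate can be calculated exactly for every number of rooms, and the worst case is produced by closing the door. We then turn to individual shoppers and identical rooms, which give our main result. If two shoppers together are slower than one alone, but less than twice as slow, then every interval that lets two shoppers meet allows arbitrarily large crowds, or freezing, in a long enough store. With the numerical values of [12] assigned to each room, 41.8 seconds between entries protects one room. No interval below about 759 seconds protects stores of every length.

A single room is a processor sharing system. Ravner and Nazarathy [8] describe its piecewise affine map from entries to exits under linear slowdown. Its continuous counterpart is the basic bathtub, or trip-based, traffic model (e.g., Arnott [1], Jin and Martínez [6]), whose transient outflow is analysed by Mariotte, Leclercq and Laval [7]. The clock change and the outflow formula used below come from this literature. The contrast with ordinary queues is sharp: in a series of identical first-come-first-served stations with constant service times, nobody waits after the first station (Friedman [5]). Instability at arbitrarily low load is known for other networks (Bramson [4], Bhattacharjee, Goel and Lotker [2]), but those examples use feedback and several customer classes or routes. Our store has one class, one route and no feedback.

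The idea of running a dispersing wave backwards is also established. It underlies dispersive blow-up (Bona and Saut [3]), and dispersion and maximum-norm growth in difference schemes are classical (Thomée [10], Trefethen [11]). Two further things are needed here. The wave must stay nonnegative on a half-line, since otherwise it does not describe shoppers. Moreover, it only brings two shoppers together, so a nonlinear mechanism has to build the crowd.

## 2. The model and the safe intake rate

### 2.1. The model

The store has $K$ identical rooms, initially empty. Each shopper visits them in order, entering a room at the instant she leaves the previous one. We take the time $A_1$ that a lone shopper spends in a room as the unit of time.

Each shopper has one unit of shopping to do in each room. When $n$ shoppers are in a room, each proceeds at speed $1/\tau_n$. We assume
$$1=\tau_1<\tau_2\le\tau_3\le\dots\le\infty,\qquad \kappa:=\tau_2-1<1, \tag{1}$$
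and put $\tau_0=1$. The condition $\kappa<1$ says that two shoppers get more done per unit time than one. A room *freezes* if it reaches an occupancy $n$ with $\tau_n=\infty$. Shoppers leave a room in their order of entry, and we count them as present on the half-open interval from entry to exit.

The relation $A=A_1+(n-1)A/c$ of [12], read as an instantaneous speed law, gives
$$\frac1{\tau_n}=\Big(1-\frac{n-1}{c}\Big)^+,\qquad n\ge1, \tag{2}$$
where $x^+=\max(x,0)$. This satisfies (1) when $c>2$. The other law used in [12], $\tau_n=1+(n-1)/(cA_1)$ in the units of that paper, satisfies (1) when $cA_1>1$.

A *schedule* is a finite ordered list of entry times to the first room. It is *$\Delta$-spaced* if consecutive entries are at least $\Delta$ apart.

### 2.2. One room and many rooms

For one room, the equilibrium threshold of [12] also protects against irregular arrivals.

**Theorem 1.** *If $\Delta\ge\tau_m/m$, no $\Delta$-spaced schedule puts more than $m$ shoppers in the first room.*

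**Proof.** Consider the first moment at which $m+1$ shoppers are present. The earliest of them has been there for a time at least $m\Delta\ge\tau_m$, at speed at least $1/\tau_m$. She has therefore finished, a contradiction. □

Conversely, a room does at most $\sup_m m/\tau_m$ units of shopping per unit time, so no higher intake rate can be sustained. Our main result is that no such protection survives in a long store, unless shoppers never meet.

**Theorem 2.** *Assume (1). Let $0<\Delta<1$, and let $N\ge3$ satisfy $\tau_{N-1}<\infty$. There is a $K_0$ such that the following hold in every store with $K\ge K_0$ rooms.*

*(i) Some $\Delta$-spaced schedule puts at least $N$ shoppers in one room at the same time.*

*(ii) If entries continue indefinitely, at independent intervals whose common distribution has support $[\Delta,\infty)$, then almost surely some room eventually holds at least $N$ shoppers.*

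Part (ii) covers Poisson demand of any intensity, when customers who come within $\Delta$ of the last admission are turned away.

If $\Delta\ge1$, every shopper is always alone. Taking $N=\lceil c+1\rceil$ therefore gives:

**Corollary 1.** *For the law (2) with $c>2$, let $f_K$ be the supremum of the rates $1/\Delta$ for which no $\Delta$-spaced schedule freezes a store of $K$ rooms. Then $f_K$ is nonincreasing, and*
$$f_1=\max_{m\in\mathbb N}\frac{m(c+1-m)}{c},\qquad \lim_{K\to\infty}f_K=1 .$$

Thus $f_1$ is about $c/4$ for large $c$, while the limit does not depend on $c$. Theorem 2 is proved in Sections 4–6, which are independent of Section 3.

## 3. A continuous model with unequal rooms

In this section shoppers form a fluid. A room has a lone shopping time $\ell$ and a jam occupancy $c$. The speed is $v(t)=1-n(t)/c$, and the room freezes if $n$ reaches $c$. Its capacity, the largest equilibrium flow $nv/\ell$, is $F=c/(4\ell)$. Rooms of the same capacity can thus have different sizes.

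Let the inflow $a(t)\ge0$ be bounded, measurable and zero for $t<0$. The shopper leaving at time $t$ entered at the time $\sigma(t)$ given by
$$\int_{\sigma(t)}^t v=\ell,\qquad n(t)=\int_{\sigma(t)}^t a .$$
Since $t-\sigma(t)\ge\ell$, these equations can be solved step by step until freezing. Differentiation gives the known outflow formula [1,7]
$$d(t)=a(\sigma(t))\,\frac{v(t)}{v(\sigma(t))}\quad\text{almost everywhere}. \tag{3}$$
The outflow of each room is the inflow of the next.

**Theorem 3.** *Put $\rho_1=1$ and $\rho_{K+1}=\rho_K-\rho_K^2/4$. Consider continuous stores of $K$ rooms, each of capacity $F$.*

*(i) An intake bounded by $\rho_KF$ never freezes such a store.*

*(ii) For every $f>\rho_KF$, some such store freezes when shoppers are admitted at rate $f$ for one unit of time and the door is then closed.*

*Moreover, $\rho_K\sim4/K$.*

**Proof.** For $0<g\le F$, write $g=4Fp(1-p)$ with $p\le1/2$, and set
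$$S(g)=\frac{g}{1-p}=4Fp .$$
The function $S$ is continuous and increasing, with inverse $x\mapsto x-x^2/(4F)$. By induction, $f\le\rho_KF$ if and only if the $K$ numbers $f,S(f),\dots,S^{K-1}(f)$ are all defined and at most $F$.

(i) Suppose a room has inflow at most $g\le F$. If $t$ were the first time at which $n(t)=cp$, then $v>1-p$ before $t$. Hence $t-\sigma(t)<\ell/(1-p)$, and
$$n(t)<\frac{g\ell}{1-p}=cp,$$
a contradiction. So $n<cp$ always, and (3) bounds the outflow by $S(g)$. Apply this to each room in turn.

(ii) Say that a flow *ends above $g$* if it is bounded, vanishes after some time $t_0$, and is at least $g$ almost everywhere on some interval $(s_0,t_0)$. Feed such a flow into a room of capacity $F$, and suppose the room does not freeze.

Put $y=g/(4F)$ and $q_0=0$. As long as $q_j<1$, define
$$q_{j+1}=\frac{y}{1-q_j},\qquad s_{j+1}=s_j+\frac{\ell}{1-q_j}.$$
We claim that $n\ge cq_j$ on $[s_j,t_0]$. If this holds for $j$ and $t\in[s_{j+1},t_0]$, then everyone who entered during the last $\ell/(1-q_j)$ time units is still present. Thus $n(t)\ge g\ell/(1-q_j)=cq_{j+1}$, proving the claim. For any fixed $j$, we can make $s_j<t_0$ by choosing $\ell$ small.

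If $g>F$, then $q_{j+1}-q_j\ge y-1/4>0$, so some $q_j\ge1$. A small enough room must therefore freeze.

If $g\le F$, then $q_j$ increases to $p$. After $t_0$ the occupancy is nonincreasing, so the speed is bounded away from zero. The outflow is bounded, and the room empties at a finite time $t_1$. As $t\uparrow t_1$, we have $v(t)\to1$ and $v(\sigma(t))\to v(t_0)\le1-q_j$. By (3), given $g'<S(g)$, a small enough room either freezes or has an outflow ending above $g'$.

Now let $f>\rho_KF$. By continuity of $S$, there are $i\le K$ and positive numbers $g_1=f,g_2,\dots,g_i$ with $g_i>F$, and with $g_j\le F$ and $g_{j+1}<S(g_j)$ for $j<i$. Choosing the room sizes successively, we make one of the first $i$ rooms freeze.

Finally, $1/\rho_{K+1}-1/\rho_K=1/(4-\rho_K)$. This gives first $\rho_K\to0$ and then $\rho_K\sim4/K$. □

For two rooms and $3F/4<f\le F$, closing the door is what causes the freezing. Suppose instead that the intake stays at $f$ forever. In the first room, $n'=f$ until departures begin. Afterwards $n'=f\,(1-v(t)/v(\sigma(t)))$, which is positive as long as $n(t)>n(\sigma(t))$. There can be no first time at which this inequality fails, since $n$ would have increased strictly up to then. The outflow $f-n'$ is thus at most $F$, and neither room freezes.

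The construction in Theorem 3 lets each room be much smaller than the one before. Identical rooms need a different mechanism.

## 4. The dynamics of overlaps

We return to the model of Section 2. To prove Theorem 2 we may replace $\tau_n$ by $\min(\tau_n,\tau_{N-1})$. This preserves (1) and changes nothing until some room holds $N$ shoppers. From now on, therefore, $\tau_n\le\bar\tau<\infty$ for all $n$.

### 4.1. The shopping clock

Give a room a clock $z$ that runs at speed $1/\tau_n$ when $n$ shoppers are present. On this clock, shopper $r$ is present during an interval $[z_r,z_r+1)$. Conversely, any ordered list of readings $z_r$ determines the occupancy $n(z)$. It then determines a history of the room, up to a time shift, through
$$dt=\tau_{n(z)}\,dz. \tag{4}$$

Entry times determine the history uniquely, event by event. So (4) gives a continuous bijection from clock gaps $z_{r+1}-z_r$ to entry gaps. Each entry gap is between $1$ and $\bar\tau$ times its clock gap, so this bijection is proper and has a continuous inverse. Hence exit times depend continuously on entry times.

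The dynamics are also reversible. Entry and exit times $x_r,y_r$ are characterized by $\int_{x_r}^{y_r}dt/\tau_{n(t)}=1$, a condition preserved when time is reversed and entries are exchanged with exits. Reversing time, the order of the shoppers and the order of the rooms therefore turns one history of the store into another.

### 4.2. Two shoppers at a time

**Lemma 1.** *Let $w_1,\dots,w_J$ be real, put $w_0=w_{J+1}=0$, and suppose that*
$$w_r^++w_{r+1}^+\le1\qquad(0\le r\le J). \tag{5}$$
*In the history of $J+1$ shoppers with clock gaps $z_{r+1}-z_r=1-w_r$, the $r$-th entry gap and the $r$-th exit gap are, respectively,*
$$1-w_r+\kappa w_{r-1}^+\qquad\text{and}\qquad 1-w_r+\kappa w_{r+1}^+ .$$

**Proof.** By (5), the clock gaps are nonnegative and $z_{r+2}\ge z_r+1$. So at most two shoppers are present at once. Shoppers $r$ and $r+1$ are together on $[z_{r+1},z_r+1)$, which has clock length $w_r^+$. By (4), it lasts an extra $\kappa w_r^+$ in real time. This interval lies between entries $r+1$ and $r+2$, and between exits $r-1$ and $r$. For $r=J$ it follows all entries, and for $r=1$ it precedes all exits. Outside these intervals, $dt=dz$. □

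Let $w^k_r$ refer to successive rooms $k=0,1,\dots$. The exit gaps of one room equal the entry gaps of the next exactly when
$$w_r^{k+1}=w_r^k+\kappa\,(w_{r-1}^{k+1})^+-\kappa\,(w_{r+1}^k)^+ . \tag{6}$$
Any solution of (6) satisfying (5) in every room is thus a history of the store.

For nonnegative solutions, the substitution $w_r^k=W(r,2k+r)$ turns (6) into
$$W(r,t+1)-W(r,t-1)=\kappa\,[\,W(r-1,t)-W(r+1,t)\,],\qquad W(0,t)=0. \tag{7}$$
This is the leapfrog scheme for the advection equation, with Courant number $\kappa$. Put $\omega(\theta)=\arcsin(\kappa\sin\theta)$. The addition formulas show that, for each $\theta$, (7) is solved by
$$W(r,t)=\begin{cases}\cos(r\theta)\cos(t\omega(\theta)),& r\text{ odd},\\ \sin(r\theta)\sin(t\omega(\theta)),& r\text{ even}.\end{cases} \tag{8}$$

## 5. Design of the schedule

### 5.1. Overview

We shall average (8) over small $\theta$ to obtain a solution that is nonnegative, has $w_1^0$ close to $1$, and tends uniformly to zero as $k\to\infty$. It describes two shoppers who start almost together, at the head of a stream that spreads until its members barely overlap. Its reversal is the schedule we want.

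For small $\alpha,b>0$ and $0\le s\le1$, put
$$d\mu(s)=\alpha(\alpha+1)s^{\alpha-1}(1-s)\,ds,\qquad \Omega(s)=\frac{\omega(bs)}{\kappa b}.$$
Then $\mu$ is a probability measure. The function $\Omega$ is smooth in $(b,s)$, including at $b=0$, where $\Omega(s)=s$. We have $\Omega(0)=\Omega''(0)=0$ and $\Omega'(0)=1$. Since $\omega'''(0)=-\kappa(1-\kappa^2)$, there is a $b_0(\kappa)>0$ such that
$$\tfrac12(1-\kappa^2)b^2\le|\Omega'''(s)|\le b^2\qquad(0\le s\le1,\ 0<b\le b_0). \tag{9}$$

For real $R$ and $T\ge0$, define
$$U(R,T)=\int\cos(Rs-T\Omega(s))\,d\mu(s),\qquad U_\pm(R,T)=\frac{U(R,T)\pm U(-R,T)}2 .$$
Thus
$$U_+=\int\cos(Rs)\cos(T\Omega)\,d\mu,\qquad U_-=\int\sin(Rs)\sin(T\Omega)\,d\mu .$$
These are the averages of the two lines of (8), with $\theta=bs$, $R=br$ and $T=\kappa bt$.

### 5.2. Two estimates

We use van der Corput's lemma (Stein [9], Chapter VIII, Proposition 2). Let $\psi$ be real and smooth, with $|\psi^{(j)}|\ge\gamma>0$ on an interval $I$. If $j=3$, or if $j=1$ and $\psi'$ is monotone, then $|\int_Ie^{i\psi}|$ is at most an absolute constant times $\gamma^{-1/j}$.

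**Lemma 2.** *Let $\Lambda=\Lambda(R,T)=\max\{1,\,|R-T|,\,(b^2T)^{1/3}\}$. There is a $C_0=C_0(\kappa)\ge1$ such that, for $0<\alpha\le1/3$ and $0<b\le b_0$,*
$$|U(R,T)-\Lambda^{-\alpha}|\le C_0\,\alpha\,\Lambda^{-\alpha}.$$

**Proof.** Constants in this proof depend only on $\kappa$. Put $\psi(s)=Rs-T\Omega(s)$, $X=R-T$ and $\lambda=(b^2T)^{1/3}$. By (9) and $\Omega''(0)=0$, the derivative $\psi'$ is monotone and $|\psi'(s)-X|\le\lambda^3s^2/2$.

For $s\le1/\Lambda$ we have $|\psi(s)|\le2\Lambda s$, and so $|(1-s)\cos\psi-1|\le3\Lambda s$. It follows that
$$\int_0^{1/\Lambda}\cos\psi\,d\mu=\Lambda^{-\alpha}(1+O(\alpha)).$$

Write $p(s)=s^{\alpha-1}(1-s)$. It remains to show that $\int_{1/\Lambda}^1p\cos\psi=O(\Lambda^{-\alpha})$. Since $p$ is nonnegative and decreasing, the second mean value theorem and van der Corput's lemma give, for every interval $I\subset[u,1]$,
$$\Big|\int_Ip\cos\psi\Big|\le C\,u^{\alpha-1}\min\Big\{\frac1\lambda,\ \frac1{\min_I|\psi'|}\Big\}. \tag{10}$$

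If $\Lambda=1$, there is nothing to prove. If $\Lambda=\lambda$, apply (10) with $u=1/\Lambda$. Otherwise $\Lambda=|X|$. Put $s_*=(\Lambda/\lambda^3)^{1/2}\ge1/\Lambda$, with $s_*=\infty$ if $\lambda=0$. On $[1/\Lambda,\min(s_*,1)]$ we have $|\psi'|\ge\Lambda/2$, so (10) gives $O(\Lambda^{-\alpha})$. If $s_*<1$, the interval $[s_*,1]$ contributes at most
$$C\,s_*^{\alpha-1}/\lambda=C\,\Lambda^{(\alpha-1)/2}\lambda^{(1-3\alpha)/2}\le C\Lambda^{-\alpha}.\qquad\square$$

**Lemma 3.** *There is an $\eta>0$ with the following property. Suppose $0<\alpha\le\eta$, $\varphi(0)=0$, $\|\varphi(s)-s\|_{C^3[0,1]}\le\eta$ and $\|h-1\|_{C^2[0,1]}\le\eta$. Then*
$$\int_0^1\sin(X\varphi(s))\,h(s)\,s^\alpha(1-s)\,ds\ge0\qquad\text{for all }X\ge0 .$$

**Proof.** Substitute $y=\varphi(s)/\varphi(1)$, with inverse $s=\chi(y)$, and put $Y=X\varphi(1)$. The integral becomes
$$I(Y)=\int_0^1\sin(Yy)\,y^\alpha G(y)\,dy,\qquad G=h(\chi)\,(\chi/y)^\alpha(1-\chi)\,\chi' .$$
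Here $G(1)=0$, and $G\to1-y$ in $C^2$, uniformly as $\eta\to0$. Integration by parts gives
$$Y\,I(Y)=G(0)\,\alpha\int_0^1y^{\alpha-1}\cos(Yy)\,dy+\int_0^1y^\alpha H(y)\cos(Yy)\,dy,$$
where $H=G'+\alpha(G-G(0))/y$ is bounded in $C^1$.

The function $y^\alpha H$ has uniformly bounded size and variation, so the last integral is $O(1/Y)$. For $Y\ge1$, the first term on the right equals
$$G(0)Y^{-\alpha}\,\alpha\int_0^Yu^{\alpha-1}\cos u\,du\ \ge\ G(0)Y^{-\alpha}(\cos1-2\alpha),$$
as is seen by splitting the integral at $u=1$. Hence there is an absolute $Y_0$ such that $I(Y)>0$ for $Y\ge Y_0$ and all small $\eta$.

On $(0,Y_0]$, as $\eta\to0$, the ratio $I(Y)/Y$ converges uniformly to $(Y-\sin Y)/Y^3$. This limit has a positive lower bound there. □

### 5.3. Positivity of the wave

**Theorem 4.** *There are $\alpha,b_1>0$, depending only on $\kappa$, such that for $0<b\le b_1$ and all $R,T\ge0$,*
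$$0\le U_-(R,T)\le U_+(R,T)\le2\Lambda(R,T)^{-\alpha}.$$

**Proof.** Require $\alpha\le1/3$ and $C_0\alpha\le1/2$. Lemma 2 then gives $0<U\le2\Lambda^{-\alpha}$. Since $\Lambda(-R,T)\ge\Lambda(R,T)$, only $U_-\ge0$ remains to be proved. Put $\delta=e^{-3C_0}$, which does not depend on $\alpha$ or $b$. We cover the quadrant by three regions.

*(a) $|R-T|\le\delta T$ and $T\ge1/\delta$.* If $b^2\le\delta$, then $\Lambda(R,T)\le\delta T$, while $\Lambda(-R,T)\ge T$. By Lemma 2,
$$\frac{U(R,T)}{U(-R,T)}\ge\frac{1-C_0\alpha}{1+C_0\alpha}\,e^{3C_0\alpha}\ge1 .$$

*(b) $R,T\le2/\delta$.* The function
$$\frac{U_-(R,T)}{\alpha(\alpha+1)RT}=\int_0^1\frac{\sin Rs}{Rs}\,\frac{\sin T\Omega(s)}{Ts}\,s^{\alpha+1}(1-s)\,ds$$
extends continuously in $(\alpha,b,R,T)$ to zero values of these variables. At $\alpha=b=0$ it equals
$$\frac{B(R+T)-B(|R-T|)}{2RT},\qquad B(x)=\int_0^1(1-\cos xs)\,\frac{1-s}{s}\,ds .$$
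Since $B'(x)=(x-\sin x)/x^2>0$ for $x>0$, this is positive when $R,T>0$. Its values on the axes are $B'(T)/T$ and $B'(R)/R$, and its value at the origin is $1/6$. By compactness, $U_-\ge0$ throughout this region for all sufficiently small $\alpha$ and $b$.

*(c) $|R-T|\ge\delta T$.* We may assume $T>0$. If $R\ge(1+\delta)T$, use
$$\partial_TU_-=\tfrac12\sum_\pm\int\sin(Rs\pm T\Omega)\,\Omega\,d\mu .$$
If $R\le(1-\delta)T$, use
$$\partial_RU_-=\tfrac12\sum_\pm\int\sin(T\Omega\pm Rs)\,s\,d\mu .$$
Each phase has the form $X\varphi(s)$, with $X=|R\pm T|\ge\delta T$ and
$$\|\varphi-s\|_{C^3}\le\delta^{-1}\|\Omega-s\|_{C^3}.$$
For $\alpha\le\eta$ and small $b$, Lemma 3 applies, with $h=\Omega(s)/s$ in the first case and $h=1$ in the second. Each derivative is therefore nonnegative in its sector. Integrate from $T=0$ in the first sector and from $R=0$ in the second. These paths stay in their sectors and start where $U_-=0$, so $U_-\ge0$. □

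### 5.4. Bringing two shoppers together

**Theorem 5.** *For every $0<\Delta<1$ and $\varepsilon>0$, there is a $\Delta$-spaced schedule whose last two shoppers leave some room at most $\varepsilon$ apart.*

**Proof.** Take $\alpha$ from Theorem 4, and fix $0<b\le\min(b_1,\varepsilon/4,1/4)$. For $r,k\ge0$, put
$$\bar w_r^k=(1-3b)\,U_\pm\big(br,\ \kappa b(2k+r)\big),$$
with the plus sign for odd $r$ and the minus sign for even $r$. Then $\bar w^k_0=0$. By (8) and Theorem 4, this array solves (6), and for $r\ge1$,
$$0\le\bar w_r^k\le2\big(\kappa b^3(2k+r)\big)^{-\alpha/3}. \tag{11}$$

Passing from $r$ to $r+1$ changes each of the angles $Rs$ and $T\Omega(s)$ by at most $b$. Since $\cos x\cos y+\sin x\sin y\le1$, we get
$$\bar w_r^k+\bar w_{r+1}^k\le(1-3b)(1+2b)\le1-b. \tag{12}$$
Also $\bar w_1^0\ge(1-3b)\cos^2b\ge1-4b$. By (11), we can choose $L$ so that $\bar w_r^L\le(1-\Delta)/2$ for all $r$.

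We now pass to finitely many shoppers. Set $w_r^0=\bar w_r^0$ for $1\le r\le J$, and $w_0^k=w_{J+1}^k=0$. Define the remaining $w_r^k$ by (6), in increasing order of $k$ and then of $r$. The errors $e_k=\max_{1\le r\le J}|w_r^k-\bar w_r^k|$ satisfy $e_0=0$ and
$$(1-\kappa)\,e_{k+1}\le(1+\kappa)\,e_k+\kappa\,\bar w_{J+1}^k .$$
By (11), they tend to zero for $k\le L$ as $J\to\infty$. Choose $J$ so that all of them are at most $\min(b,1-\Delta)/2$.

By (12), condition (5) holds for $0\le k\le L$. Lemma 1 now gives a history of $J+1$ shoppers in $L+1$ rooms. Its first two shoppers enter the store $1-w_1^0\le4b\le\varepsilon$ apart. Every exit gap from its last room is at least $1-w_r^L\ge\Delta$. The reversal of this history has the required properties. □

## 6. From a pair to a crowd

A close group is slower than a lone shopper. Someone admitted long after it can therefore catch up, and her delay behind it then shrinks geometrically.

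**Theorem 6.** *Assume (1), with $\tau_n\le\bar\tau<\infty$. For every $0<\Delta<1$, $m\ge2$ and $\varepsilon>0$, there is a $\Delta$-spaced schedule whose last $m$ shoppers leave some room within a time interval of length $\varepsilon$.*

**Proof.** Theorem 5 is the case $m=2$. Assume the statement for $m$. Given $\varepsilon$, choose $j\ge1$ and then $\varepsilon'>0$ so that
$$\tau_2^{-j}\le\varepsilon/2,\qquad \bar\tau^{\,j}\varepsilon'\le\min(\varepsilon/2,\ 1-1/\tau_2). \tag{13}$$
Take a $\Delta$-spaced schedule whose last $m$ shoppers, the *group*, leave room $k$ within time $\varepsilon'$. Here rooms are numbered from $1$. Let the last shopper enter the store at $x_0$ and leave room $i$ at $x_i$, so that $x_i\ge x_{i-1}+1$.

Admit a newcomer at time $x_k-k+1\ge x_0+1$. The schedule remains $\Delta$-spaced. Moving alone, she reaches room $i\le k$ at time $x_k-k+i\ge x_i$, when it is already empty. So she disturbs nobody in the first $k$ rooms, and leaves room $k$ exactly one time unit after the last member of the group.

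Consider a later room. Suppose the group enters it within time $D\le1-1/\tau_2$, and the newcomer enters $g\le1$ after its last member. The group's clock readings at entry differ by at most $D$. By (4), the group leaves within time $\bar\tau D$.

When the last member enters, every member has at least $1-D\ge1/\tau_2$ of her shopping left. While they are all present, the speed is at most $1/\tau_2$. So they all remain for at least one more time unit, and the clock advances by at most $g/\tau_2$ before the newcomer enters. This advance is exactly the shopping she has left when the last member departs. She is then alone, so she leaves at most $g/\tau_2$ later.

Both estimates hold whatever earlier shoppers are in the room. By (13), we can apply them in $j$ successive rooms. The last $m+1$ shoppers then leave room $k+j$ within time $\bar\tau^{\,j}\varepsilon'+\tau_2^{-j}\le\varepsilon$. □

**Proof of Theorem 2.** Use the bounded law of Section 4, and apply Theorem 6 with $m=N$ and $\varepsilon=1/2$. Then $N$ shoppers enter some room $K_0$ within half a time unit. Each stays at least one time unit, so they are all present together. This proves (i).

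By continuity, every schedule with the same number of shoppers and sufficiently close gaps brings $N$ shoppers into room $K_0$ within less than one time unit. In the setting of (ii), consider a block of consecutive intervals. With positive probability, its first and last intervals exceed $K_0\bar\tau$, and those between form such a schedule. The first long interval empties the first $K_0$ rooms, and the last prevents interference from later shoppers. Disjoint blocks are independent, so almost surely such a block occurs. Since the original and bounded laws agree until some room holds $N$ shoppers, this proves (ii). □

## 7. Conclusions

In one room, the highest equilibrium intake rate is also safe against irregular arrivals. In a sequence of rooms the two notions separate. In the continuous model, a second room of the same capacity but a different size can already cost a quarter of the safe rate. For individual shoppers in identical rooms with the law (2) and $c>2$, the safe rate tends to one shopper per lone room time, however large the rooms are. Since spending per unit time is proportional to intake, the spending rate that spacing alone can safely support falls in the same proportion.

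Theorem 2 determines the limit, but gives no realistic estimate of how fast it is approached. For fixed $N$ and slowdown law, (11) and (13) give a number of rooms polynomial in $1/(1-\Delta)$. The number used by our construction grows at least doubly exponentially in $N$, however. The least number of identical rooms needed remains open. We also make no claim about exactly periodic entries in identical rooms, or about shoppers with different lists.

The proofs use the fact that nobody waits between rooms. If every internal doorway has a waiting area outside the rooms and enforces an interval $\Delta\ge\tau_m/m$, Theorem 1 applies to each room separately, and the full one-room rate is safe again.

## References

1. Arnott, R. A bathtub model of downtown traffic congestion. *J. Urban Econ.* **2013**, *76*, 110–121.
2. Bhattacharjee, R.; Goel, A.; Lotker, Z. Instability of FIFO at arbitrarily low rates in the adversarial queueing model. *SIAM J. Comput.* **2005**, *34*, 318–332.
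3. Bona, J.L.; Saut, J.-C. Dispersive blowup of solutions of generalized Korteweg–de Vries equations. *J. Differ. Equ.* **1993**, *103*, 3–57.
4. Bramson, M. Instability of FIFO queueing networks with quick service times. *Ann. Appl. Probab.* **1994**, *4*, 693–718.
5. Friedman, H.D. Reduction methods for tandem queuing systems. *Oper. Res.* **1965**, *13*, 121–131.
6. Jin, W.-L.; Martínez, I. Monotone three-dimensional surface and equivalent formulations of the generalized bathtub model. arXiv:2505.10014, 2025.
7. Mariotte, G.; Leclercq, L.; Laval, J.A. Macroscopic urban dynamics: Analytical and numerical comparisons of existing models. *Transp. Res. Part B* **2017**, *101*, 245–267.
8. Ravner, L.; Nazarathy, Y. Scheduling for a processor sharing system with linear slowdown. *Math. Methods Oper. Res.* **2017**; arXiv:1508.03136.
9. Stein, E.M. *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*; Princeton University Press: Princeton, NJ, 1993.
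10. Thomée, V. Stability of difference schemes in the maximum-norm. *J. Differ. Equ.* **1965**, *1*, 273–292.
11. Trefethen, L.N. Group velocity in finite difference schemes. *SIAM Rev.* **1982**, *24*, 113–136.
12. Zhong, H.; Sankoff, D. Capacity, collision avoidance and shopping rate under a social distancing regime. arXiv preprint, October 2023.
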